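# Trace-EF21: Layer-Wise Error Feedback with Near-Optimal Rates on Every Bandwidth Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bandwidth-aware training changes its compression level from round to round, yet standard guarantees for error feedback depend on the worst level ever used. We analyze layer-wise EF21 when the contraction parameters vary arbitrarily across workers, layers and rounds, and may be zero. An online step-size rule achieves a squared gradient norm inversely proportional to the *capacity* of this trace, the value of an explicit linear program. On every trace, this rate is optimal among span methods up to a logarithmic factor. For a single worker it is optimal up to an absolute constant.

## 1 Introduction

Large models are trained on many machines, often over shared networks. The bandwidth of a link can change by orders of magnitude during a run, and a link can stop working for a while. A training system can respond by compressing harder whenever its network slows down.

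Kimad, due to Xin, Ilin, Zhang, Canini and Richtárik [1], is such a system. It converts measured bandwidth into a compression budget, divides the budget among the layers, and corrects the resulting errors with EF21 [2]. Its main theorem gives an $O(1/K)$ rate for layer-wise EF21. That theorem covers one worker, constant step sizes, and one positive contraction parameter per layer that must be valid in every round. A single slow round therefore degrades the bound for the whole run, and a single outage makes the theorem inapplicable.

We replace the worst contraction parameter by a quantity that depends on the entire history of the network. Our method, Trace-EF21, keeps the EF21 updates and changes only the step size. Our contributions are as follows.

- We prove a convergence theorem for any number of workers and any sequence of contraction parameters (Theorem 1). It contains the theorem of [1] up to absolute constants, and can improve it by an unbounded factor even when the parameters are constant.
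- We give a step-size rule that uses only past parameters and solves the capacity program exactly, for all horizons at once.
- When each worker compresses its layers equally, we show that no deterministic step-size rule for EF21 is better by more than a constant, even if it knows the future (Theorem 2).
- For every trace, we prove a lower bound for all span methods that matches up to a logarithm, and up to a constant for one worker (Theorem 3).

## 2 Background and Related Work

### 2.1 Data Parallelism

A server and $M$ workers solve
$$\min_{x\in\mathbb R^d}\ f(x):=\sum_{m=1}^M f_m(x).$$
Averaging weights are absorbed into the $f_m$. Each $\nabla f_m$ is $\lambda_m$-Lipschitz, and $L:=\sum_m\lambda_m$. In the usual normalization, $L$ is the arithmetic mean of the local smoothness constants. The model $x=(x_1,\dots,x_\ell)$ has $\ell$ layers, and $\nabla_i$ denotes the gradient in layer $i$. We fix $\Delta\ge f(x^0)-\inf f$.

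### 2.2 Gradient Compression

A compressor $\mathcal C$ has contraction parameter $\alpha\in[0,1]$ if
$$\mathrm E\|\mathcal C(v)-v\|^2\le(1-\alpha)\|v\|^2.\tag{1}$$
Keeping the $s$ largest of $n$ entries gives $\alpha=s/n$. Sending nothing gives $\alpha=0$.

**Adaptive compression.** AdaCGD [3] switches among compressors during training, and GenComp [4] selects a compressor for each layer. Their guarantees depend on the most aggressive compression level allowed.

### 2.3 Error Feedback

Error feedback goes back to Seide et al. [5]. EF21 [2] has an $O(1/(\alpha K))$ rate, and [6] reduced its smoothness constant to the arithmetic mean, giving $O(L\Delta/(\alpha K))$. Extensions cover random participation [7] and layer-wise non-Euclidean updates [8]. Tight strongly convex rates appear in [9]. In these results the contraction parameters do not change with time.

The result we improve is the following [1, Theorem 1]. Let $M=1$, and let layer $i$ have contraction parameter $\alpha_i>0$ and smoothness constant $L_i$ (Appendix A). Choose positive $w_i,\delta_i,\zeta_i$ such that $\theta_i:=1-(1-\alpha_i)(1+\zeta_i)>0$, and put
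$$\beta_i=(1-\alpha_i)(1+\zeta_i^{-1}),\quad \theta=\min_i\theta_i,\quad A=\max_i\frac{w_i}{\delta_i},\quad \|g\|_w^2=\sum_iw_i\|g_i\|^2 .$$
If layer $i$ uses the step size $\gamma w_i$, where
$$\gamma^2w_iA\big(\max_j\delta_j\beta_j\big)L^2/\theta+\gamma L_iw_i\le1\quad\text{for all }i,\tag{2}$$
then, with $e^0$ the error of the initial gradient estimator,
$$\frac1K\sum_{k<K}\mathrm E\|\nabla f(x^k)\|_w^2\le\frac{2\Delta}{\gamma K}+\frac{A\sum_i\delta_i\|e_i^0\|^2}{\theta K}.\tag{3}$$

### 2.4 Delays and Lower Bounds

The closest precedent for our rule is the delay-adaptive step size of Wu et al. [10] for uncompressed gradients. They limit the sum of the step sizes taken since the stalest gradient was computed. We replace that window by a kernel that weights each worker and layer by the error it has not yet corrected.

Optimal complexities are known for arbitrary *computation* dynamics [11] and for fixed heterogeneous communication speeds [12, 13]. Huang et al. [14] prove a lower bound for a fixed contraction parameter. We know of no earlier matching bounds for arbitrary sequences of contraction parameters.

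Several of our tools are borrowed. The unsquared error recursion appears in analyses of normalized EF21 [15]. Lemma 3 is the Hardy–Littlewood maximal inequality [16], proved by Garsia's argument [17]. Lemma 5 follows Frostman's comparison of capacities with coverings [18]. Our hard instances build on resisting oracles [19] and zero-chains [20].

## 3 Methodology

Fix layer weights $w_i>0$, scaled so that $\max_iw_i=1$. The server and worker $m$ both store an estimator $\hat u_m^k$ of $\nabla f_m(x^k)$, and $\hat u^k:=\sum_m\hat u_m^k$.

> **Algorithm 1 (layer-wise EF21).** Given $x^0$ and $\hat u_1^0,\dots,\hat u_M^0$, repeat for $k=0,1,\dots$
>
> 1. The server chooses $\gamma_k\ge0$, sets $x_i^{k+1}=x_i^k-\gamma_kw_i\hat u_i^k$ for every layer $i$, and broadcasts $x^{k+1}$.
> 2. For every layer $i$, worker $m$ uploads $\mathcal C_{m,i}^k\big(\nabla_if_m(x^{k+1})-\hat u_{m,i}^k\big)$ and its contraction parameter $\alpha_{m,i}^k$. A missing message counts as the zero vector with $\alpha_{m,i}^k=0$.
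> 3. Both sides add this message to $\hat u_{m,i}^k$ to obtain $\hat u_{m,i}^{k+1}$.

For $M=1$ this is the iteration analyzed in [1]. We call the array $(\alpha_{m,i}^k)$ the **trace**.

### 3.1 Bandwidth Adaptivity

For $j\le k$ define
$$Q_{m,i}(j,k)=\prod_{r=j}^{k-1}\sqrt{1-\alpha_{m,i}^r},\qquad Q_{m,i}(k,k)=1 .$$
This bounds the fraction of an error that survives rounds $j,\dots,k-1$. With one layer, a unit move in round $j$ contributes at most $\kappa(j,k)=\sum_m\lambda_mQ_m(j,k)$ to the error of $\hat u^k$. Section 3.2 defines $\kappa$ for several layers.

**Trace-EF21** is Algorithm 1 with the step sizes
$$\gamma_k=\frac1L\Big(\frac13-\sum_{j<k}\kappa(j,k)\gamma_j\Big).\tag{4}$$
Only rounds before $k$ enter this formula. With one layer, the server needs one scalar per worker:
$$h_m^0=0,\qquad h_m^{k+1}=\sqrt{1-\alpha_m^k}\,(h_m^k+\gamma_k),\qquad \gamma_k=\frac1L\Big(\frac13-\sum_m\lambda_mh_m^k\Big).$$

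The **capacity** of the trace is
$$\mathrm{Cap}_K=\max\Big\{\sum_{k<K}s_k:\ s\ge0,\ \ \sum_{j\le k}\kappa(j,k)s_j\le1\ \text{ for all }k<K\Big\}.\tag{5}$$

### 3.2 Layer Adaptivity

Errors in different layers are orthogonal, while errors of different workers in the same layer can align. For a nonnegative array $c=(c_{m,i})$ we therefore set
$$N(c)=\max_{v\in\mathbb R^\ell,\ \|v\|=1}\ \sum_m\lambda_m\Big(\sum_iw_iv_i^2c_{m,i}^2\Big)^{1/2},\qquad \kappa(j,k)=N\big(Q(j,k)\big).\tag{6}$$
The maximization is a concave program in the variables $v_i^2$. For $\ell=1$ it gives the kernel above. For $M=1$ it gives $\kappa(j,k)=L\max_i\sqrt{w_i}\,Q_i(j,k)$.

### 3.3 Error Feedback

**Theory.** The assumptions are listed in Appendix A, and the proofs are in Appendices B–E. Let $e_{m,i}^k=\hat u_{m,i}^k-\nabla_if_m(x^k)$. The initial errors enter through
$$G^0=\sum_m\frac{\|e_m^0\|^2}{\lambda_m},\qquad \eta_k^2=\sum_iw_i\Big(\sum_mQ_{m,i}(0,k)\|e_{m,i}^0\|\Big)^2 .$$
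Put $D=\min\{L,\max_iw_iL_i\}$ if layer smoothness constants $L_i$ are available, and $D=L$ otherwise. Let $D_0=D$, and $D_k=\max\{D,\kappa(k-1,k)\}$ for $k\ge1$.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $K\ge1$.*

*(a) If the step sizes satisfy*
$$D_k\gamma_k+\sum_{j<k}\kappa(j,k)\gamma_j\le\frac13\quad\text{for all }k<K,\tag{7}$$
*then*
$$\sum_{k<K}\gamma_k\,\mathrm E\|\nabla f(x^k)\|_w^2\le2\Delta+3\sum_{k<K}\gamma_k\eta_k^2 .$$

*(b) The step sizes (4) are nonnegative, satisfy (7), and have $\sum_{k<K}\gamma_k=\mathrm{Cap}_K/3$. With them,*
$$\frac{\sum_{k<K}\gamma_k\,\mathrm E\|\nabla f(x^k)\|_w^2}{\sum_{k<K}\gamma_k}\le\frac{6\Delta+12G^0}{\mathrm{Cap}_K}.$$

*In the pathwise case of Assumption 3, both bounds hold on every run without expectations, even if the trace depends on the iterates.*

**Optimality.** For the lower bounds take $w_i\equiv1$, $x^0=0$ and $\hat u_m^0=\nabla f_m(0)$. Theorem 1 then gives
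$$\min_{k<K}\mathrm E\|\nabla f(x^k)\|^2\le\frac{6\Delta}{\mathrm{Cap}_K}.$$
Fix any $K\ge 1$, $\Delta>0$, constants $\lambda_m>0$, and trace. An *instance* consists of layer dimensions, functions satisfying Assumption 1, and deterministic compressors satisfying (1) on all inputs with the parameters of the trace.

A *step-size rule* chooses $\gamma_k\ge0$ deterministically. It may use the entire trace, the run up to $x^k$ and the $\hat u_m^k$, and the exact values and gradients of all $f_m$ at $x^0,\dots,x^k$.

**Theorem 2.** *Suppose that $\alpha_{m,i}^k$ does not depend on $i$. For every step-size rule there is an instance on which Algorithm 1 has*
$$\min_{k\le K}\|\nabla f(x^k)\|^2\ge\frac{\Delta}{41\,\mathrm{Cap}_K}.$$

A *span method* maintains a public subspace $E^k\subseteq\mathbb R^d$. Initially, $E^0$ is spanned by all the $\nabla_if_m(0)$, viewed as vectors in $\mathbb R^d$. In round $k$, for each $i$, worker $m$ selects any vector in
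$$E^k+\operatorname{span}\{\nabla f_m(x):x\in E^k\}$$
and sends the image of its $i$-th layer under $\mathcal C_{m,i}^k$. These messages and $E^k$ span $E^{k+1}$.

The selections may be random and may use the entire trace. The class allows momentum, classical error feedback, repeated compression of a residual, and reuse of other workers' earlier messages. Algorithm 1 is a span method with $x^0,\dots,x^K\in E^{K-1}$.

**Theorem 3.** *Let $\chi=1+\ln\min\{K,\ L/\min_m\lambda_m\}$. For every trace there is an instance on which every span method has*
$$\|\nabla f(x)\|^2\ge\frac{\Delta}{4032\,\chi\,\mathrm{Cap}_K}\qquad\text{for all }x\in E^{K-1}.$$

For equal $\lambda_m$ we have $\chi\le1+\ln M$. For one worker and any number of layers, which is the setting of [1], we have $\chi=1$.

## 4 Evaluation

We compare the guarantees analytically. Write $\tau_k=\sum_{j\le k}\kappa(j,k)$. Taking $s$ constant in (5) shows that $\mathrm{Cap}_K\ge K/\max_{k<K}\tau_k$.

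### 4.1 Constant Traces

**Recovering earlier bounds.** If $M=1$ and $\gamma$ satisfies (2), then $\gamma_k\equiv\gamma/15$ satisfies (7), and Theorem 1(a) gives (3) up to a factor $15$. Appendix C has the calculation. For $M$ workers with a common $\alpha$, we have $\tau_k\le2L/\alpha$, which gives the order obtained in [6].

**Unequal layers.** Take $M=1$, $\ell=2$, $(\alpha_1,\alpha_2)=(3/4,\alpha)$, $w=(1,\alpha^2)$ and $e^0=0$. Since $\beta_1\ge1/4$ and $\theta\le\alpha$, condition (2) forces $\gamma\le2\sqrt\alpha/L$. The right side of (3) is then at least $L\Delta/(\sqrt\alpha K)$. On the other hand,
$$\tau_k\le L\sum_{n\ge0}\big(2^{-n}+\alpha(1-\alpha)^{n/2}\big)\le4L .$$
So $\gamma_k\equiv1/(12L)$ is allowed, and the same weighted average is at most $24L\Delta/K$, whatever $\alpha$ is.

### 4.2 Varying Traces

Here $\ell=1$ and $G^0=0$.

**One link.** For $M=1$, rule (4) gives $\gamma_0=1/(3L)$ and $\gamma_{k+1}=(1-\sqrt{1-\alpha^k})/(3L)$. By Theorems 1 and 3, the optimal rate is
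$$\Theta\Big(\frac{L\Delta}{1+\sum_{k<K-1}\alpha^k}\Big).$$
The sum of the contraction parameters replaces $K\min_k\alpha^k$.

**Average staleness.** Lemma 4 gives $\mathrm{Cap}_K\ge K/(4\bar\tau)$, where $\bar\tau=\frac1K\sum_{k<K}\tau_k$. The rate is thus at most $24\bar\tau\Delta/K$ on every trace.

**Rotating outages.** Let $M\ge2$ and $\lambda_m=L/M$. The workers take turns being silent for $M$ consecutive rounds, while all others send exact messages. Then $\tau_k\le2L$, so our bound is at most $12L\Delta/K$. Bounds that need a positive contraction parameter do not apply. The condition of [10] permits a total step size of $O(1/L)$ per outage, so its guarantee is weaker by a factor of order $M$ when $K\ge M$.

**Timing.** Take two workers with $\lambda_m=L/2$. In each round one sends exactly and the other is silent. If they alternate, then $\mathrm{Cap}_K\ge2K/(3L)$. If they swap roles only once, halfway through, then $\kappa\ge L/2$ within each half, so $\mathrm{Cap}_K\le4/L$. By Theorems 1 and 3, the optimal rates differ by a factor of order $K$. The total bandwidth of each link therefore does not determine the rate.

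## 5 Limitations and Future Work

We do not know whether the factor $\chi$ can be removed for general span methods. The lower bounds use uniform layer weights and worst-case contractive compressors. They do not cover gradient evaluations at a worker's private points, and a particular compressor may allow a better rate.

Like the theorem of [1], ours assumes exact gradients and an uncompressed downlink. Rule (4) needs the constants $\lambda_m$. With several layers it also needs $k$ evaluations of (6) in round $k$. We report no experiments.

## 6 Conclusion

Layer-wise EF21 does not need a lower bound on its contraction parameters. With an online step size, its rate on any trace is governed by the capacity (5). Within the class of span methods, neither knowledge of the future nor a different algorithm improves this rate by more than a logarithmic factor.

## A Assumptions and Basic Identities

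### A.1 Smoothness

**Assumption 1.** Each $\nabla f_m$ is $\lambda_m$-Lipschitz with $\lambda_m>0$, and $f(x^0)-\inf f\le\Delta<\infty$.

**Assumption 2 (layer smoothness, optional).** For all $x,s$,
$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac12\sum_iL_i\|s_i\|^2 .$$

Since $f$ is $L$-smooth and $w_i\le1$, either definition of $D$ gives
$$f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\frac D2\sum_i\frac{\|s_i\|^2}{w_i}.\tag{8}$$

### A.2 Compression

**Assumption 3.** One of the following holds.

- *Pathwise case.* Inequality (1) holds without expectation, with parameter $\alpha_{m,i}^k$, for the vector actually passed to $\mathcal C_{m,i}^k$. The trace and step sizes may depend on the run in any way.
- *Expected case.* The trace, step sizes and initial state are deterministic, and (1) holds conditionally on the input.

In the pathwise case we fix a run and read $\mathrm E$ as the identity. In both cases we write $|Z|=(\mathrm E\|Z\|^2)^{1/2}$ and $|Z|_w=(\mathrm E\|Z\|_w^2)^{1/2}$. Both satisfy the triangle inequality.

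### A.3 Properties of the Kernel

The function $N$ is monotone, subadditive and positively homogeneous, and it equals $L$ on the all-ones array. Consequently $\kappa(k,k)=L$, and $\kappa(j,k)$ is nondecreasing in $j$ and nonincreasing in $k$. In particular, $D_k\le L$ and $\mathrm{Cap}_K\ge1/L$.

## B Technical Lemmas

Let $e^k=\hat u^k-\nabla f(x^k)$.

**Lemma 1 (Descent; cf. [1, Lemma 2]).**
$$f(x^{k+1})\le f(x^k)-\frac{\gamma_k}2\Big(\|\nabla f(x^k)\|_w^2+(1-D\gamma_k)\|\hat u^k\|_w^2-\|e^k\|_w^2\Big).$$

*Proof.* Apply (8) with $s_i=-\gamma_kw_i\hat u_i^k$, and use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ in each layer. ∎

**Lemma 2 (Error propagation).** $\displaystyle |e^k|_w\le\eta_k+\sum_{j<k}\kappa(j,k)\gamma_j|\hat u^j|_w$.

*Proof.* Put $d_{m,i}^j=|\nabla_if_m(x^{j+1})-\nabla_if_m(x^j)|$. Assumption 3 gives
$$|e_{m,i}^{j+1}|\le\sqrt{1-\alpha_{m,i}^j}\,\big(|e_{m,i}^j|+d_{m,i}^j\big).$$
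Unrolling this recursion and summing over workers,
$$|e_i^k|\le\sum_mQ_{m,i}(0,k)\|e_{m,i}^0\|+\sum_{j<k}\sum_mQ_{m,i}(j,k)\,d_{m,i}^j .$$
Choose a nonnegative unit vector $v\in\mathbb R^\ell$ with $|e^k|_w=\sum_iv_i\sqrt{w_i}\,|e_i^k|$. Multiply the last display by $v_i\sqrt{w_i}$ and sum over $i$. By Cauchy–Schwarz, the first term contributes at most $\eta_k$.

For the other terms, smoothness and $w_i\le1$ give
$$\sum_i(d_{m,i}^j)^2\le\lambda_m^2|x^{j+1}-x^j|^2\le\lambda_m^2\gamma_j^2|\hat u^j|_w^2 .$$
By Cauchy–Schwarz in $i$, term $j$ contributes at most
$$\gamma_j|\hat u^j|_w\sum_m\lambda_m\Big(\sum_iw_iv_i^2Q_{m,i}(j,k)^2\Big)^{1/2}\le\kappa(j,k)\gamma_j|\hat u^j|_w .\qquad∎$$

**Lemma 3 (Maximal inequality).** *Let $\gamma_k,a_k\ge0$ for $0\le k<K$. Put*
$$a_k^*=\max_{j\le k}\frac{\sum_{r=j}^k\gamma_ra_r}{\sum_{r=j}^k\gamma_r}$$
*if $\gamma_k>0$, and $a_k^*=0$ otherwise. Then $\sum_k\gamma_k(a_k^*)^2\le4\sum_k\gamma_ka_k^2$. Moreover, if $\gamma_k>0$ and $0\le c_0\le\dots\le c_k$, then*
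$$\sum_{j\le k}c_j\gamma_ja_j\le a_k^*\sum_{j\le k}c_j\gamma_j .$$

*Proof.* For the second claim, write the left side as $\sum_j(c_j-c_{j-1})\sum_{r=j}^k\gamma_ra_r$ with $c_{-1}=0$, and bound each inner sum by $a_k^*\sum_{r=j}^k\gamma_r$.

For the first claim, delete the indices with $\gamma_k=0$. Fix $t>0$, and let $S_k=\max_{j\le k}\sum_{r=j}^k\gamma_r(a_r-t)$ and $S_{-1}=0$. Then $S_k=\gamma_k(a_k-t)+(S_{k-1})_+$, and $S_k>0$ exactly when $a_k^*>t$. Hence
$$\sum_{k:\,a_k^*>t}\gamma_k(a_k-t)\ge\sum_k(S_k)_+-\sum_k(S_{k-1})_+\ge0 .$$
Integrating over $t>0$ gives $\sum_k\gamma_k(a_k^*)^2\le2\sum_k\gamma_ka_ka_k^*$. Cauchy–Schwarz completes the proof. ∎

**Lemma 4 (Capacity).**

*(i) A vector $s\ge0$ is feasible in (5) if the constraint holds at every $k$ with $s_k>0$.*

*(ii) For the step sizes (4), the vector $(3\gamma_k)_{k<K}$ is nonnegative and optimal in (5).*

*(iii) $\mathrm{Cap}_K\ge K/(4\bar\tau)$.*

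*Proof.* (i) If $s_k=0$, the left side of constraint $k$ is at most that of constraint $k-1$, or is zero when $k=0$. Induct on $k$.

(ii) Rule (4) says that $3\gamma$ meets every constraint with equality. We have $\gamma_0>0$. If $\gamma_0,\dots,\gamma_{k-1}\ge0$, then
$$\sum_{j<k}\kappa(j,k)\gamma_j\le\sum_{j<k}\kappa(j,k-1)\gamma_j=\tfrac13,$$
so $\gamma_k\ge0$.

Define $\nu_{K-1},\dots,\nu_0$, in this order, by $\sum_{k=j}^{K-1}\kappa(j,k)\nu_k=1$. The same induction run backwards, using $\kappa(j,k)\le\kappa(j+1,k)$, gives $\nu\ge0$. Every feasible $s$ then satisfies
$$\sum_js_j=\sum_k\nu_k\sum_{j\le k}\kappa(j,k)s_j\le\sum_k\nu_k,$$
with equality for $s=3\gamma$.

(iii) We discard unusually stale rounds, as in [21]. At least half of the indices have $\tau_k\le2\bar\tau$. Put $s_k=1/(2\bar\tau)$ on them and $s_k=0$ elsewhere, and apply (i). ∎

The last lemma is used only for Theorem 3, so take $w_i\equiv1$. For an integer interval $I=[j,k]$ and $n\ge1$, let
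$$\mathcal S_n(I)=\{(m,i):Q_{m,i}(j,k)\ge2^{-n}\},\qquad\Lambda_n(I)=N(\mathbf 1_{\mathcal S_n(I)}).$$
Let $H_K$ be the minimum of $\sum_r1/\Lambda_1(I_r)$ over partitions of $\{0,\dots,K-1\}$ into intervals $I_r$, with $1/0=\infty$ and $H_0=0$. The partition into singletons gives $H_K\le K/L$.

**Lemma 5 (Covering).** $H_K\le6\chi\,\mathrm{Cap}_K$.

*Proof.* Put $\mu_k=H_{k+1}-H_k$ for $k<K$, and $\mu(I)=\sum_{k\in I}\mu_k$. Shortening an interval cannot decrease $\Lambda_1$, so $\mu_k\ge0$. Since $H_{k+1}\le H_j+1/\Lambda_1([j,k])$, every interval satisfies
$$\mu(I)\Lambda_1(I)\le1.\tag{9}$$

Fix $n$ and $I=[j,k]$ with $\mu(I)>0$. For $t=0,\dots,n$, let $k_t$ be the least index in $I$ with $\mu([j,k_t])\ge t\mu(I)/n$. Each interval $J_t=[k_{t-1},k_t]$, $1\le t\le n$, has $\mu(J_t)\ge\mu(I)/n$.

Since $Q_{m,i}(j,k)\le\prod_tQ_{m,i}(k_{t-1},k_t)$, we have $\mathcal S_n(I)\subseteq\bigcup_t\mathcal S_1(J_t)$. Subadditivity and (9) give $\Lambda_n(I)\le n^2/\mu(I)$. If $\mathcal S_n(I)$ is nonempty, then some $\Lambda_1(J_t)$ is at least $\min_m\lambda_m$, so (9) also gives $\mu(I)\le n/\min_m\lambda_m$. In all cases $\mu(I)\le K/L$.

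With $B=\min\{K,L/\min_m\lambda_m\}\ge1$, these facts imply
$$\Lambda_n(I)\le\varphi_n(\mu(I)),\qquad\varphi_n(t):=\min\{L,n^2/t\}\,\mathbf 1[t\le n^2B/L].$$
The function $\varphi_n$ is nonincreasing, so for each $k$,
$$\sum_{j\le k}\mu_j\Lambda_n([j,k])\le\int_0^\infty\varphi_n(t)\,dt=n^2(1+\ln B)=n^2\chi .$$

Every $q\in[0,1]$ satisfies $q\le\sum_{n\ge1}2^{-n}\mathbf 1[q\ge2^{-n}]$. Hence $\kappa(j,k)\le\sum_n2^{-n}\Lambda_n([j,k])$, and
$$\sum_{j\le k}\kappa(j,k)\mu_j\le\chi\sum_{n\ge1}n^22^{-n}=6\chi .$$
Thus $\mu/(6\chi)$ is feasible in (5), and its total mass is $H_K/(6\chi)$. ∎

## C Proof of Theorem 1

**STEP 1: Accumulated error.** Let $a_k=|\hat u^k|_w$. The sequence $\kappa(0,k),\dots,\kappa(k-1,k),D_k$ is nondecreasing. When $\gamma_k>0$, Lemmas 2 and 3 and condition (7) give
$$|e^k|_w\le\eta_k+\sum_{j<k}\kappa(j,k)\gamma_ja_j+D_k\gamma_ka_k\le\eta_k+\tfrac13a_k^* .$$
Using $(a+b)^2\le3a^2+\frac32b^2$ and the maximal inequality,
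$$\sum_k\gamma_k|e^k|_w^2\le3\sum_k\gamma_k\eta_k^2+\frac23\sum_k\gamma_ka_k^2.\tag{10}$$

**STEP 2: Descent.** Condition (7) implies $1-D\gamma_k\ge2/3$. Summing Lemma 1 and taking expectations,
$$\sum_k\gamma_k|\nabla f(x^k)|_w^2\le2\Delta-\frac23\sum_k\gamma_ka_k^2+\sum_k\gamma_k|e^k|_w^2 .$$
Inserting (10) proves (a).

**STEP 3: The online rule.** By Lemma 4(ii) and $D_k\le L$, the step sizes (4) are nonnegative, satisfy (7), and sum to $\mathrm{Cap}_K/3$. It remains to show that $S:=\sum_k\gamma_k\eta_k^2$ is at most $\frac43G^0$.

Put $b_{m,i}=\|e_{m,i}^0\|/\sqrt{\lambda_m}$, so that $\|b\|^2=G^0$. For a suitable nonnegative unit vector $v^k\in\mathbb R^\ell$,
$$\eta_k=\langle\psi^k,b\rangle,\qquad\psi_{m,i}^k:=\sqrt{\lambda_mw_i}\,v_i^kQ_{m,i}(0,k).$$
Since $\psi_{m,i}^j\le\sqrt{\lambda_m}\,v_i^j$, Cauchy–Schwarz in $i$ gives $\langle\psi^j,\psi^k\rangle\le\kappa(0,k)$. Rule (4) and monotonicity give $\kappa(0,k)\sum_{j\le k}\gamma_j\le1/3$. Lemma 3, applied to $(\eta_k)$, now yields
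$$\Big\|\sum_k\gamma_k\eta_k\psi^k\Big\|^2\le2\sum_k\gamma_k\eta_k\,\kappa(0,k)\sum_{j\le k}\gamma_j\eta_j\le\frac23\sum_k\gamma_k\eta_k\eta_k^*\le\frac43S .$$
Therefore $S^2=\langle\sum_k\gamma_k\eta_k\psi^k,b\rangle^2\le\frac43SG^0$. The right side in (a) is thus at most $2\Delta+4G^0$, and dividing by $\mathrm{Cap}_K/3$ proves (b). ∎

**Recovery of (3).** Let $M=1$ and assume (2). Rescaling $\gamma$ and $w$, we may take $\max_iw_i=1$. Put $\beta=\max_iw_i\beta_i$, which is at most $A\max_i\delta_i\beta_i$. Then (2) gives $\gamma L\sqrt\beta\le\sqrt\theta$ and $\gamma D\le1$. For $n\ge1$,
$$w_i(1-\alpha_i)^n=w_i\beta_i(1-\theta_i)^{n-1}\frac{\zeta_i}{(1+\zeta_i)^n}\le\frac{\beta(1-\theta)^{n-1}}n .$$
Hence $\gamma\kappa(k-n,k)\le\sqrt{\theta/n}\,(1-\theta)^{(n-1)/2}$. It follows that $\gamma D_k\le1$ and
$$\gamma\sum_{j<k}\kappa(j,k)\le\sqrt\theta\Big(1+\int_0^\infty\frac{e^{-\theta t/2}}{\sqrt t}\,dt\Big)\le1+\sqrt{2\pi}<4 .$$
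So $\gamma/15$ satisfies (7). Finally, $\theta\le\alpha_i$ gives
$$\sum_k\eta_k^2\le\sum_i\frac{w_i\|e_i^0\|^2}{\alpha_i}\le\frac A\theta\sum_i\delta_i\|e_i^0\|^2 .$$
Theorem 1(a) now gives (3) with its two terms multiplied by $15$ and $3$.

## D Proof of Theorem 2

Replacing every $f_m$ by $c_1f_m(\cdot/c_2)$, and rescaling the compressors and step sizes accordingly, leaves $\mathrm{Cap}_K\|\nabla f\|^2/\Delta$ unchanged. This operation maps step-size rules to step-size rules and span methods to span methods. In this appendix and the next, we may therefore take $L=1$ and choose $\Delta$ freely. Here we take $\Delta=41\,\mathrm{Cap}_K$.

**STEP 1: The invariant.** We use two coordinates of one layer, and identity compressors in the other layers. Let $t$ denote the first coordinate, and set
$$f_m=\lambda_mf,\qquad f=-\int_0^tg(s)\,ds .$$
The $1$-Lipschitz function $g:\mathbb R\to[0,3]$ is built during the run, starting from $g=2$ on $(-\infty,0]$.

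Let $t_k$ be the first coordinate of $x^k$. The construction keeps $t_k$ nondecreasing and $g_k:=g(t_k)\in[1,3]$. Define
$$s_k=\min\{t_{k+1}-t_k,1\},\qquad\rho_m^k=\lambda_m\sum_{j<k}Q_m(j,k)s_j,\qquad\rho^k=\sum_m\rho_m^k=\sum_{j<k}\kappa(j,k)s_j .$$
Let $\sigma_k=1$ if $g_k\le2$, and $\sigma_k=-1$ otherwise. Call round $k$ *open* if $\rho^k<g_k$. In an open round put $n_k=(\sigma_k,0)$. Otherwise let $n_k$ be a unit vector with first coordinate $g_k/\rho^k$. We maintain
$$\hat u_m^k=\nabla f_m(x^k)+\rho_m^kn_k,\tag{11}$$
which holds at $k=0$.

**STEP 2: One round.** Suppose that $g$ is defined up to $t_k$ and that (11) holds. Everything the rule may inspect is then determined, and so is $\gamma_k$. The first coordinate of $\hat u^k$ is negative in an open round and zero otherwise. Thus $t_{k+1}\ge t_k$, and $s_k=0$ unless the round is open.

Set $g_{k+1}=g_k+\sigma_ks_k\in[1,3]$, and on $[t_k,t_{k+1}]$ define
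$$g(t)=\max\{0,\ g_k-(t-t_k),\ g_{k+1}-(t_{k+1}-t)\}.$$
This function is $1$-Lipschitz and has the required endpoint values. Its integral is at most $\min\{3(t_{k+1}-t_k),9\}\le9s_k$.

Whether or not the round is open, the input to worker $m$'s compressor is
$$v=\nabla f_m(x^{k+1})-\hat u_m^k=-(\rho_m^k+\lambda_ms_k)\,n_k .$$
Let the compressor map $v$ to $v+\rho_m^{k+1}n_{k+1}$ and fix all other inputs. Since $\rho_m^{k+1}=\sqrt{1-\alpha_m^k}\,\|v\|$, it satisfies (1). It also gives (11) at $k+1$.

**STEP 3: The function gap.** After round $K-1$, put $g(t)=(g_K-(t-t_K))_+$ for $t\ge t_K$. Whenever $s_k>0$, the round is open, so
$$\sum_{j\le k}\kappa(j,k)s_j=\rho^k+s_k\le4 .$$
Lemma 4(i) gives $\sum_{k<K}s_k\le4\,\mathrm{Cap}_K$. As $\mathrm{Cap}_K\ge1$,
$$f(0)-\inf f\le36\,\mathrm{Cap}_K+\tfrac92\le\Delta .$$
Yet $\|\nabla f(x^k)\|=g_k\ge1$ for all $k\le K$. ∎

## E Proof of Theorem 3

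Take $L=1$. Let $I_r=[j_r,k_r]$, $r=1,\dots,R$, be a partition attaining $H_K$, in increasing order. Put $a_r=1/\Lambda_1(I_r)\ge1$, so that $\sum_ra_r=H_K$. We build a chain with one block per interval. Each block has a useful direction, which the compressors hide by transmitting decoy coordinates instead.

**STEP 1: Coordinates.** Block $r$ consists of a scalar $z_r$ in layer 1 and a vector $y_r$. The coordinate directions of $y_r$ are $\omega_{r,i}$ for each $i$, and decoys $\xi_{m,i}^k$ for each $m,i$ and $j_r\le k<k_r$. A direction with index $i$ belongs to layer $i$. All these directions are orthonormal.

For $(m,i)\in\mathcal S_1(I_r)$ define
$$b_{r,m,i}=\omega_{r,i}+\sum_{k=j_r}^{k_r-1}\frac{\sqrt{\alpha_{m,i}^k}}{Q_{m,i}(k,k_r)}\,\xi_{m,i}^k ,$$
and let $b_{r,m,i}=0$ for the other pairs. For pairs in $\mathcal S_1(I_r)$, a telescoping sum gives
$$1+\sum_{t=k}^{k_r-1}\frac{\alpha_{m,i}^t}{Q_{m,i}(t,k_r)^2}=\frac1{Q_{m,i}(k,k_r)^2}\le4\qquad(k\in I_r).\tag{12}$$

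Let $v\ge0$ be a unit vector attaining the maximum that defines $\Lambda_1(I_r)$. Let $c_m\in\mathbb R^\ell$ be its restriction to $\{i:(m,i)\in\mathcal S_1(I_r)\}$, normalized to unit length, or zero if the restriction vanishes. Put
$$\omega_r=\sum_iv_i\omega_{r,i},\qquad b_{r,m}=\sum_ic_{m,i}b_{r,m,i},\qquad b_r=\sum_m\lambda_mb_{r,m}.$$
We claim that
$$\|b_{r,m}\|\le2,\qquad\langle b_r,\omega_r\rangle=1/a_r,\qquad\|b_r\|\le2/a_r.\tag{13}$$
The first two statements follow from (12) and the choice of $v$.

For the third, the definition of $\Lambda_1$ gives $\langle v',\sum_m\lambda_mc_m\rangle\le1/a_r$ for every unit $v'$. So the component of $b_r$ along the $\omega_{r,i}$ has norm $\|\sum_m\lambda_mc_m\|\le1/a_r$. By (12) and $c_m\ge0$, the decoy component has squared norm at most
$$3\sum_{m,i}\lambda_m^2c_{m,i}^2\le3\Big\|\sum_m\lambda_mc_m\Big\|^2\le\frac3{a_r^2}.$$
This proves (13).

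**STEP 2: Functions.** Let $\Theta(t)$ equal $1$ for $t\le0$, $1-3t^2+2t^3$ on $[0,1]$, and $0$ for $t\ge1$. Let
$$\Phi(z)=\int_{-\infty}^z2(1-|t|)_+\,dt,\qquad h_r(z)=-2z+(-z)_+^2+2(z-3a_r)_+^2 .$$
With $p_r=\langle\omega_r,y_r\rangle$, define
$$F_m(x)=\lambda_m\Big[\sum_{r=1}^R\big(h_r(z_r)+\|y_r\|^2-z_r\langle b_{r,m},y_r\rangle\big)+\sum_{r=2}^R\Theta(p_{r-1})\Phi(z_r)\Big],\qquad F=\sum_mF_m .$$

*Smoothness.* Inside the bracket, the terms $h_r(z_r)+\|y_r\|^2$ together have a $4$-Lipschitz gradient. The bilinear terms have a $2$-Lipschitz gradient by (13). The products $\Theta\Phi$ are $C^1$ and act on mutually orthogonal planes. Their piecewise second derivatives obey
$$|\Theta''\Phi|\le12,\qquad|\Theta'\Phi'|\le3,\qquad|\Theta\Phi''|\le2,$$
so their sum has a $15$-Lipschitz gradient. Hence $\nabla F_m$ is $21\lambda_m$-Lipschitz.

*Function gap.* By (13), $\|y_r\|^2-z_r\langle b_r,y_r\rangle\ge-z_r^2/a_r^2$. Since $a_r\ge1$, the quantity $h_r(z)-z^2/a_r^2$ is at least

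- $0$ for $z\le0$;
- $-6a_r-9$ for $0\le z\le3a_r$;
- $s^2-8s-6a_r-9\ge-6a_r-25$ for $z=3a_r+s$ with $s\ge0$.

The products $\Theta\Phi$ are nonnegative, and $F(0)=R-1$. Therefore
$$F(0)-\inf F\le\sum_r(6a_r+26)\le32H_K .$$

**STEP 3: Small gradients occur only at the end of the chain.** Suppose that $\|\nabla F(x)\|<1$. We show by induction that $p_r>1$ for all $r$. Assume that $r=1$ or $p_{r-1}>1$. Then
$$\partial_{z_r}F=h_r'(z_r)-\langle b_r,y_r\rangle,\qquad2y_r=z_rb_r+\sigma\omega_r+\nabla_{y_r}F,$$
where $\sigma=-\Theta'(p_r)\Phi(z_{r+1})\ge0$ for $r<R$, and $\sigma=0$ for $r=R$.

Pairing the second identity with $b_r$ and using (13) gives $\langle b_r,y_r\rangle\ge-2(-z_r)_+-1$. If $z_r\le3a_r$, then $h_r'(z_r)=-2-2(-z_r)_+$, so $\partial_{z_r}F\le-1$, a contradiction. Thus $z_r>3a_r$. Pairing the same identity with $\omega_r$ gives $2p_r\ge z_r/a_r-1>2$, which completes the induction.

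In particular, $\|\nabla F(x)\|\ge1$ whenever $p_R=0$.

**STEP 4: Compressors.** For $k\in I_r$, let $V^k$ be the coordinate subspace spanned by

- all coordinates of blocks $1,\dots,r-1$;
- the coordinate $z_r$;
- all decoys $\xi_{m,i}^t$ with $j_r\le t<k$.

These subspaces increase with $k$. Let $P_k$ be the orthogonal projection onto $V^k$. For $k\le K-2$ and $y$ in layer $i$, define
$$\mathcal C_{m,i}^k(y)=\begin{cases}P_{k+1}y&\text{if }\|y-P_{k+1}y\|^2\le(1-\alpha_{m,i}^k)\|y\|^2,\\ y&\text{otherwise.}\end{cases}$$
Later compressors are the identity. All of them satisfy (1).

Let $k\in I_r$ and $x\in V^k$. Then $p_r=0$ and all later blocks of $x$ vanish. Because $\Theta'(0)=0$ and $h_{r'}'(0)+\Theta(0)\Phi'(0)=0$, the gradient of $F_m$ vanishes in every block $r'>r$. Also $\nabla_{y_r}F_m=\lambda_m(2y_r-z_rb_{r,m})$. Consequently
$$\nabla F_m(x)+\lambda_mz_rb_{r,m}\in V^k.\tag{14}$$

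We prove by induction that $E^k\subseteq V^k$ for $k\le K-1$. The case $k=0$ is (14) at $x=0$. Suppose that $E^k\subseteq V^k$ for some $k\le K-2$ in $I_r$. By (14), every input to $\mathcal C_{m,i}^k$ has the form $y=y'+c\,b_{r,m,i}$ with $y'\in V^k$ and $c\in\mathbb R$.

If $k=k_r$ or $b_{r,m,i}=0$, then $y\in V^{k+1}$, and so is its image. Otherwise (12) gives
$$\|y-P_{k+1}y\|^2=\frac{c^2}{Q_{m,i}(k+1,k_r)^2}=(1-\alpha_{m,i}^k)\|y-P_ky\|^2\le(1-\alpha_{m,i}^k)\|y\|^2 .$$
The message is then $P_{k+1}y\in V^{k+1}$. Hence $E^{k+1}\subseteq V^{k+1}$.

**STEP 5: Combining the steps.** Set $f_m=F_m/21$, which does not change any span. By Step 2, these functions satisfy Assumption 1 with $\Delta=32H_K/21$. By Step 4, every $x\in E^{K-1}$ has $p_R=0$. Step 3 and Lemma 5 then give
$$\|\nabla f(x)\|^2\ge\frac1{441}=\frac{\Delta}{672\,H_K}\ge\frac{\Delta}{4032\,\chi\,\mathrm{Cap}_K}.\qquad∎$$
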